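# Generic nondegeneracy of maximal monotone bifunctions in $\mathbb R^n$ and the leaves of nonexpansive maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a maximal monotone bifunction on a subset of $\mathbb R^n$, with associated operator $A^F$. We show that the relative boundaries of the values of $A^F$ form a Lebesgue null set, which proves a conjecture of Drusvyatskiy and Lewis. Moreover, Lebesgue measure on the range of $A^F$ disintegrates along the values with polynomial densities, of degree at most the codimension. Both results rest on a study of the leaves of an arbitrary nonexpansive map between Euclidean spaces. On leaves of every dimension, the conditional measures have positive densities. These satisfy a quadratic Brunn–Minkowski inequality, which is sharp in every positive even codimension. The densities are log-concave for cyclically monotone bifunctions, but not in general. In particular, Klartag's conjecture on leaves fails for leaves of nonmaximal dimension.

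**Keywords:** Equilibrium problem; Maximal monotone operators; Nondegeneracy; Disintegration of measures; Cyclic monotonicity

**AMS Subject Classification:** 47H05; 49J53; 28A50; 49Q22

## 1 Introduction

Let $C$ be a nonempty subset of $\mathbb R^n$. A bifunction on $C$ is a function $F:C\times C\to\mathbb R$ that vanishes on the diagonal. It is monotone when $F(x,y)+F(y,x)\le0$ throughout $C\times C$. Each $v\in\mathbb R^n$ gives a linear perturbation of the equilibrium problem of Blum and Oettli [1], which asks for $x\in C$ with

$$\forall y\in C,\quad F(x,y)\ge\langle v,y-x\rangle. \tag{1}$$

Let $A^F(x)$ be the set of those $v$ for which $x$ solves (1). Hadjisavvas and Khatibzadeh [2] call a monotone $F$ maximal monotone when the operator $A^F$ is. They prove that this holds if $C$ is closed and convex, $F(x,\cdot)$ is convex and l.s.c., and $F(\cdot,y)$ is upper hemicontinuous [2, Proposition 3.1]. They also show that every maximal monotone operator has the form $A^F$ [2, Proposition 2.3].

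The model case is $F(x,y)=f(y)-f(x)$ with $f$ convex, where $A^F=\partial f$. In general $A^F(x)$ is a subdifferential of a different function for each $x$, and one wants to know whether these sets still fit together like the subdifferentials of a single function.

The points where $A^F$ is multivalued form a small set [3, 4], but the values at those points may fill almost the whole range. A solution of (1) is *nondegenerate* if $v$ lies in the relative interior of $A^F(x)$. This is the general form of strict complementarity. Drusvyatskiy and Lewis [5], starting from a theorem of Larman [6], proved that in the model case the solutions are nondegenerate for almost every $v$. They conjectured the same for all maximal monotone operators on $\mathbb R^n$ [5, Conjecture 4.1]. Convexity and essential disjointness of the values cannot suffice, since the endpoints of a family of disjoint segments in $\mathbb R^3$ may have positive measure [7]. Also in the model case, Caravenna and Daneri [8] proved that Lebesgue measure has absolutely continuous conditional measures on the faces of a convex function.

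The resolvent of $F$ turns these into questions about the *leaves* of a nonexpansive map $u:\mathbb R^n\to\mathbb R^m$, that is, the maximal sets on which $u$ is an isometry. For $m=1$ the leaves inherit the curvature-dimension condition of the ambient space, so that the conditional measures of Lebesgue measure are log-concave [9]. Klartag conjectured that this remains true for $m\le n$ [9, Chapter 6]. Ciosmak [10] proved it for the leaves of the largest possible dimension $m$. To our knowledge the lower dimensional leaves, which are the ones that matter for (1), have remained open.

In Section 2 we relate resolvents to leaves. In Section 3 we show that almost every point lies in the relative interior of a leaf, and deduce the conjecture of Drusvyatskiy and Lewis (Theorem 3.3). In Section 4 we prove that the conditional measures on leaves have positive densities $p$, which in codimension $r\ge1$ satisfy

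$$p((1-t)x+ty)^{2/r}\ \ge\ (1-t)^2p(x)^{2/r}+t^2p(y)^{2/r},\qquad 0<t<1 \tag{2}$$

(Theorem 4.1). The inequality is sharp for every even $r$. On the values of $A^F$ the densities are, in addition, polynomials of degree at most $r$ (Theorem 4.4). We know of no earlier statement of this fact even for subdifferentials. Finally, in Section 5 we show that $p^{1/r}$ is concave if $F$ is also cyclically monotone. By contrast, log-concavity fails for a bilinear monotone bifunction in $\mathbb R^3$, and Klartag's conjecture fails whenever $n\ge3$ and $m\ge2$.

The slicing scheme of Section 4 follows [8], and Proposition 4.3 is close in spirit to the weak Jacobians of [4]. The proof of Proposition 3.1 uses McCann's displacement interpolation [11] and a Minty-type parametrization of optimal plans, as in [12]. Pseudo-Euclidean squared distances are applied to monotone sets in [13]. The new step is an eigenvalue estimate that survives when the cost degenerates.

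Throughout, $|E|$ is Lebesgue measure and $\mathcal H^k$ is Hausdorff measure. We write $E_\delta$ for the closed $\delta$-neighborhood of a compact set $E$, $g_\#\mu$ for an image measure, and $\operatorname{ri}$, $\operatorname{rb}$ for relative interior and relative boundary. We use freely the theorems of Rademacher and Kirszbraun and the area formula [14]. We also use that maps with Borel graph are Borel, and that Borel injections preserve Borel sets [15].

We need the following facts from [16, Chapter 12]. A continuous monotone map on $\mathbb R^n$ is maximal monotone. If $A$ is maximal monotone, then its graph is closed and $(I+A)^{-1}$ is single-valued and everywhere defined. If moreover $A(x)$ is nonempty and bounded, then $x\in\operatorname{int}D(A)$ and $A$ is locally bounded at $x$. A maximal monotone operator that is cyclically monotone is the subdifferential of a proper l.s.c. convex function.

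## 2 Resolvents and leaves

**Definition 2.1** Given a nonexpansive map $u:\mathbb R^n\to\mathbb R^m$, set

$$\rho(x,y)=\|x-y\|^2-\|u(x)-u(y)\|^2\ge0.$$

A *leaf* of $u$ is a maximal set $L$ such that $\rho=0$ on $L\times L$. The union of the relative interiors of all leaves is denoted by $\Omega$.

By Zorn's lemma, every set on which $u$ is an isometry lies in a leaf.

For a maximal monotone bifunction $F$, let $J=(I+A^F)^{-1}$. This is the resolvent of $F$ with parameter $1$ [2, Proposition 2.6].

**Proposition 2.2** *The map $u=I-J$ is nonexpansive, and its leaves are the sets $J^{-1}(x)=x+A^F(x)$, $x\in D(A^F)$. Moreover,*

$$\langle Jy-Jy',y-y'\rangle\ge\|Jy-Jy'\|^2. \tag{3}$$

*Proof* Write $y=x+v$ and $y'=x'+v'$ with $v\in A^F(x)$ and $v'\in A^F(x')$. Then (3) says that $\langle x-x',v-v'\rangle\ge0$. Hence

$$\rho(y,y')=\|x-x'\|^2+2\langle x-x',v-v'\rangle$$

is nonnegative, and it vanishes exactly when $x=x'$. □

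The next proposition collects elementary facts, most of which appear in [10].

**Proposition 2.3** *Let $u:\mathbb R^n\to\mathbb R^m$ be nonexpansive.*

*1) Every leaf $L$ is closed and convex. If $x\in\operatorname{ri}L$, then $L=\{y:\rho(x,y)=0\}$, and no other leaf contains $x$.*

*2) The set $\Omega_1$ of points $x$ that lie in exactly one leaf $L(x)$ is a Borel set of full measure.*

*3) The set $\Omega$ is Borel. On $\Omega_1$, the affine hull of $L(x)$ is a Borel function of $x$, and there is a Borel map $\sigma$ with $\sigma(x)\in\operatorname{ri}L(x)$.*

*Proof* 1) If $\rho(x,y)=0$, strict convexity of the norm shows that $u$ is affine on $[x,y]$. Expanding the squares gives

$$\rho((1-t)x+ty,w)=(1-t)\rho(x,w)+t\rho(y,w)$$

for all $w\in\mathbb R^n$ and $t\in[0,1]$. By maximality $L$ is therefore closed and convex, and each $\rho(\cdot,w)$ is a nonnegative affine function on $L$. If this function vanishes at a point of $\operatorname{ri}L$, it vanishes on $L$, so $w\in L$. The assertions follow.

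2) We have $x\notin\Omega_1$ exactly when there are $y,y'$ with $\rho(x,y)=\rho(x,y')=0<\rho(y,y')$. Thus the complement of $\Omega_1$ is the projection of a $\sigma$-compact set.

Suppose that $u$ has derivative $M$ at $x$. If $\rho(x,y)=0$, then $u(y)-u(x)=M(y-x)$, and $y-x$ is in the kernel of the positive semidefinite matrix $I-M^TM$. For two such points $y,y'$ we get $\rho(y,y')=0$. Hence $x\in\Omega_1$.

3) Let $(e_j)$ be dense in $\mathbb R^n$, and let $s_j(x)$ be the point of $L(x)=\{y:\rho(x,y)=0\}$ nearest to $e_j$. The distance from $e_j$ to $L(x)$ is l.s.c. in $x$, so $s_j$ has Borel graph. The points $s_j(x)$ are dense in $L(x)$, which gives the claim on the affine hull.

Let $\sigma(x)$ be their average with weights proportional to $2^{-j}/(1+\|s_j(x)\|)$. A nonnegative affine function on $L(x)$ that vanishes at $\sigma(x)$ vanishes at every $s_j(x)$. Hence $\sigma(x)\in\operatorname{ri}L(x)$. Finally, a point $x\in\Omega_1$ belongs to $\Omega$ if and only if $\rho\big(x,x+(x-\sigma(x))/j\big)=0$ for some $j\in\mathbb N$. □

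**Definition 2.4** Let $(E^s)_{s\in\Sigma}$ be convex sets with Borel union $E$, indexed by a Borel subset $\Sigma$ of a Euclidean space, and assume that $\{(s,x):x\in E^s\}$ is Borel. Nonnegative functions $p_s$ on $E^s$, jointly Borel in $(s,x)$, are *conditional densities* if there is a $\sigma$-finite measure $\nu$ on $\Sigma$ such that

$$\int_E\varphi\,dx=\int_\Sigma\int_{E^s}\varphi\,p_s\,d\mathcal H^{\dim E^s}\,d\nu(s) \tag{4}$$

for every Borel function $\varphi\ge0$.

Suppose that almost every point of $E$ lies in only one $E^s$. Then, apart from a subfamily with null union, $p_s$ is determined almost everywhere on $E^s$ up to a positive constant factor. To see this, multiply (4) by a Gaussian weight, normalize, and use the uniqueness of regular conditional probabilities. The same argument applies to the restriction of Lebesgue measure to a Borel subset of $E$.

## 3 Nondegeneracy of maximal monotone bifunctions

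Fix a nonexpansive map $u:\mathbb R^n\to\mathbb R^m$. For $t\in(0,1)$ and an integer $r\ge1$, write

$$\pi_t(x,y)=(1-t)x+ty,\qquad m_t(\alpha,\beta)=\big((1-t)^2\alpha^{2/r}+t^2\beta^{2/r}\big)^{r/2}.$$

Our main tool says that mass can be interpolated within leaves without concentrating too much.

**Proposition 3.1** *Let $V$ be an $r$-dimensional subspace of $\mathbb R^n$, and let $\alpha>0$, $\beta\ge0$ and $t\in(0,1)$. Let $\gamma_0$ be a compactly supported probability measure on $\{\rho=0\}$. Assume that its marginals $\mu_0,\mu_1$ are carried by translates $V_0,V_1$ of $V$, and that $\alpha\mu_0\le\mathcal H^r$ and $\beta\mu_1\le\mathcal H^r$. Then there is a probability measure $\gamma$ on $\{\rho=0\}$ with the same marginals such that*

$$m_t(\alpha,\beta)\,(\pi_t)_\#\gamma\le\mathcal H^r. \tag{5}$$

*Proof* Fix $\kappa\in(0,1)$. On $\mathbb R^n\times\mathbb R^m$ consider the symmetric bilinear form

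$$[(x,x'),(y,y')]=\langle x,y\rangle-\kappa\langle x',y'\rangle,$$

and set $Q(X)=[X,X]$ and $\hat x=(x,u(x))$. The cost $\rho_\kappa(x,y)=Q(\hat x-\hat y)$ is continuous and at least $(1-\kappa)\|x-y\|^2$.

Let $\gamma_\kappa$ minimize the integral of $\rho_\kappa$ among the measures with marginals $\mu_0,\mu_1$. A minimizer exists, and its compact support $\Gamma$ is $\rho_\kappa$-cyclically monotone [17, Theorems 4.1 and 5.10]. After the terms that depend on one variable are cancelled, this means that

$$\sum_{i=1}^N[\hat x_{i+1}-\hat x_i,\hat y_i]\le0 \tag{6}$$

for all $(x_1,y_1),\dots,(x_N,y_N)\in\Gamma$, where $x_{N+1}=x_1$.

Take $(x,y),(x',y')\in\Gamma$, and put $X=\hat x-\hat x'$ and $Y=\hat y-\hat y'$. By (6), $[X,Y]\ge0$. Hence

$$\begin{aligned}\|\pi_t(x,y)-\pi_t(x',y')\|^2&\ge Q((1-t)X+tY)\\&\ge(1-\kappa)\big((1-t)^2\|x-x'\|^2+t^2\|y-y'\|^2\big).\end{aligned}$$

So $\pi_t|_\Gamma$ has a Lipschitz inverse $(g_0,g_1)$, defined on the compact subset $S=\pi_t(\Gamma)$ of $V_t=(1-t)V_0+tV_1$. Extend each $g_i$ to a Lipschitz map $V_t\to V_i$.

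Almost every $s\in S$ is a density point of $S$ in $V_t$ at which $g_i$ and $u\circ g_i$ have derivatives $M_i:V\to V$ and $N_i:V\to\mathbb R^m$, for $i=0,1$. Fix such an $s$. Every $\xi\in V$ is the limit of $(s^\varepsilon-s)/\varepsilon$ as $\varepsilon\downarrow0$, for suitable $s^\varepsilon\in S$. Therefore

$$(1-t)M_0+tM_1=I,\qquad \|N_i\xi\|\le\|M_i\xi\|. \tag{7}$$

The sum in (6) does not change if a fixed vector is subtracted from all the $\hat y_i$. Subtract $\widehat{g_1(s)}$, use the points of $\Gamma$ over approximations $s_i^\varepsilon$ for given $\xi_1,\dots,\xi_N\in V$, and divide by $\varepsilon^2$. In the limit,

$$\sum_{i=1}^N\langle K\xi_i,\xi_{i+1}-\xi_i\rangle\le0,\qquad K=M_0^TM_1-\kappa N_0^TN_1.$$

Thus the linear map $K$ is cyclically monotone. It is the gradient of a convex function, so it is symmetric and positive semidefinite.

Let $\zeta\in\mathbb C$ be an eigenvalue of $(1-t)M_0$, with a complex unit eigenvector $\xi$. The relations (7) hold for complex vectors as well, so $tM_1\xi=(1-\zeta)\xi$. Put

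$$\chi=t(1-t)(M_0\xi)^*M_1\xi=\bar\zeta(1-\zeta),\qquad d=t(1-t)\,\xi^*K\xi.$$

The number $d$ is real and nonnegative. By (7),

$$|\chi-d|=\kappa t(1-t)\,|(N_0\xi)^*N_1\xi|\le\kappa|\zeta||1-\zeta|=\kappa|\chi|.$$

If $\operatorname{Re}\chi<0$, then $|\chi-d|\ge|\chi|>\kappa|\chi|$, which is impossible. So $\operatorname{Re}\chi\ge0$, that is,

$$|\zeta|^2+|1-\zeta|^2\le1.$$

Let $\zeta_1,\dots,\zeta_r$ be the eigenvalues of $(1-t)M_0$, counted with multiplicity. Those of $tM_1$ are the numbers $1-\zeta_j$. The arithmetic-geometric mean inequality gives

$$(1-t)^2|\det M_0|^{2/r}+t^2|\det M_1|^{2/r}\le\frac1r\sum_{j=1}^r\big(|\zeta_j|^2+|1-\zeta_j|^2\big)\le1. \tag{8}$$

This bound does not involve $\kappa$.

Let $\mu=(\pi_t)_\#\gamma_\kappa$. For compact $E\subseteq S$, the area formula yields

$$\alpha\mu(E)\le\alpha\mu_0(g_0(E))\le\mathcal H^r(g_0(E))\le\int_E|\det M_0|\,d\mathcal H^r.$$

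So $\mu$ has a density $h$ on $S$ with $\alpha h\le|\det M_0|$ almost everywhere. In the same way, $\beta h\le|\det M_1|$. By (8) we get $m_t(\alpha,\beta)h\le1$, so $\gamma_\kappa$ satisfies (5).

Let $\gamma$ be a weak limit of the measures $\gamma_\kappa$ along a sequence $\kappa\uparrow1$. It has marginals $\mu_0,\mu_1$. It satisfies (5) on relatively open subsets of $V_t$, hence on all Borel sets. Since $0\le\rho\le\rho_\kappa$,

$$0\le\int\rho\,d\gamma_\kappa\le\int\rho_\kappa\,d\gamma_\kappa\le\int\rho_\kappa\,d\gamma_0\longrightarrow0.$$

Thus $\gamma$ is carried by $\{\rho=0\}$. □

**Theorem 3.2** *For every nonexpansive map $u:\mathbb R^n\to\mathbb R^m$ one has $|\mathbb R^n\setminus\Omega|=0$. In particular, the union of the relative boundaries of all leaves is null.*

*Proof* Otherwise $\Omega_1\setminus\Omega$ contains a compact set $E$ of positive measure on which $\sigma$ is bounded. Put $R=\sup\{\|x-\sigma(x')\|:x,x'\in E\}$. Let $\gamma_0$ be the distribution of $(x,\sigma(x))$ when $x$ is uniformly distributed on $E$. Apply Proposition 3.1 with $V=\mathbb R^n$, $\alpha=|E|$ and $\beta=0$.

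For $\gamma$-almost every $(x,y)$ we have $x\in E$, $y\in\Omega$, $\|x-y\|\le R$ and $\rho(x,y)=0$. By Proposition 2.3, $x\in L(y)$, so $\pi_t(x,y)\in\operatorname{ri}L(y)\subseteq\Omega$. Consequently $(\pi_t)_\#\gamma$ is carried by $E_{tR}\setminus E$, and (5) gives

$$(1-t)^n|E|\le|E_{tR}\setminus E|.$$

As $t\downarrow0$ the right side tends to $0$, a contradiction. The last assertion holds because no point of $\Omega$ lies on the relative boundary of a leaf. □

**Theorem 3.3** *Let $F$ be a maximal monotone bifunction on $C\subseteq\mathbb R^n$. Then*

$$\Big|\bigcup_{x\in C}\operatorname{rb}A^F(x)\Big|=0.$$

*Thus, for almost every $v$, each solution $x$ of (1) is nondegenerate, and there is $\varepsilon>0$ such that*

$$\forall y\in C,\quad F(x,y)\ge\langle v,y-x\rangle+\varepsilon\|\Pi_x(y-x)\|,$$

*where $\Pi_x$ is the orthogonal projection onto the span of $A^F(x)-A^F(x)$.*

*Proof* Let $u=I-J$. If $v\in\operatorname{rb}A^F(x)$, then $x+v\notin\Omega$ by Proposition 2.2, and $v=u(x+v)$. So the union is contained in $u(\mathbb R^n\setminus\Omega)$, a Lipschitz image of a null set.

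If $v\in\operatorname{ri}A^F(x)$, there is $\varepsilon>0$ such that $v+\varepsilon\Pi_xh\in A^F(x)$ whenever $\|h\|\le1$. Insert these vectors in (1) and take the supremum over $h$. □

Since every maximal monotone operator has the form $A^F$, this proves Conjecture 4.1 of [5].

For instance, let $T$ be continuous and monotone on a closed convex set $C$ with normal cone $N_C$, and take $F(x,y)=\langle T(x),y-x\rangle$. For almost every $v$, all solutions of $v\in T(x)+N_C(x)$ satisfy $v-T(x)\in\operatorname{ri}N_C(x)$. No smoothness of $T$ or $C$ is needed.

## 4 Properties of the conditional densities

**Theorem 4.1** *The relative interiors of the leaves of a nonexpansive map $u:\mathbb R^n\to\mathbb R^m$ admit conditional densities, each of which is positive and continuous. They are constant on leaves of dimension $n$, and satisfy (2) on leaves of codimension $r\ge1$.*

By Theorem 3.2, formula (4) then represents Lebesgue measure on all of $\mathbb R^n$.

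*Proof* On the one-point leaves take $p=1$ and let $\nu$ be Lebesgue measure. There are at most countably many leaves of dimension $n$. On these take $p=1$ and counting measure.

Let $1\le k\le n-1$ and $r=n-k$. For each $k$-dimensional leaf there is a projection onto $k$ coordinates that is injective on the leaf, and the interior of the image contains a rational point $a_*$. Enumerate the pairs formed by a coordinate projection and a rational point, and assign each leaf to the first pair that fits it. By Proposition 2.3 this divides the relevant part of $\Omega$ into countably many Borel sets. It is enough to treat one of them.

Write $\mathbb R^n=\mathbb R^k\times\mathbb R^r$ accordingly, and label each leaf by its point $(a_*,z)$. The labels $z$ form a Borel set $Z\subseteq\mathbb R^r$. The relative interior of the leaf with label $z$ is

$$\{(a,\Phi_a(z)):a\in U_z\},$$

where $U_z$ is open and convex, and $\Phi_a(z)$ is affine in $a$ and Borel in $z$. The set $\{(z,a):a\in U_z\}$ is Borel.

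Put $Z_a=\{z\in Z:a\in U_z\}$. Since $\Phi_a$ is injective on $Z_a$, the formula $\nu_a(B)=|\Phi_a(B)|$ defines a $\sigma$-finite Borel measure on $Z_a$. The measure $\nu_{a_*}$ is Lebesgue measure on $Z$.

Let $c=(1-t)a+tb$ with $t\in(0,1)$, and let $\theta$ be a measure on a Borel set $B\subseteq Z_a\cap Z_b$. We claim that for $\alpha>0$ and $\beta\ge0$,

$$\alpha\theta\le\nu_a\ \text{ and }\ \beta\theta\le\nu_b\quad\Longrightarrow\quad m_t(\alpha,\beta)\,\theta(B)\le\nu_c(B). \tag{9}$$

By exhaustion we may assume that $\Phi_a,\Phi_b$ are bounded on $B$ and that $0<\theta(B)<\infty$. Let $\gamma_0$ be the image of $\theta/\theta(B)$ under $z\mapsto\big((a,\Phi_a(z)),(b,\Phi_b(z))\big)$. Apply Proposition 3.1 with $V=\{0\}\times\mathbb R^r$ and the constants $\alpha\theta(B)$, $\beta\theta(B)$.

Almost every pair for the resulting $\gamma$ has the form $\big((a,\Phi_a(z)),(b,\Phi_b(z'))\big)$ with $z,z'\in B$. Since $\rho$ vanishes at this pair, $z=z'$ by Proposition 2.3. So $(\pi_t)_\#\gamma$ is carried by $\{c\}\times\Phi_c(B)$, and (5) gives (9).

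Taking $\theta=\nu_a$, $\alpha=1$ and $\beta=0$, we get $(1-t)^r\nu_a\le\nu_c$ on $Z_a\cap Z_b$. Given $a$ and $c$, the sets $Z_a\cap Z_b$ with $b=c+s(c-a)$ and $s>0$ rational cover $Z_a\cap Z_c$, because each $U_z$ is open. Hence $\nu_a$ and $\nu_c$ have the same null sets in $Z_a\cap Z_c$. In particular $\nu_a$ has a Borel density $p_a:Z_a\to(0,\infty)$ with respect to Lebesgue measure.

Now apply (9) with $\theta$ equal to Lebesgue measure on Borel subsets of $\{p_a\ge\alpha,\ p_b\ge\beta\}$, for positive rational $\alpha,\beta$. This gives

$$p_{(1-t)a+tb}\ge m_t(p_a,p_b)\quad\text{a.e. on }Z_a\cap Z_b. \tag{10}$$

Use (10) with $b=c+s(c-a)$ and $t=1/(1+s)$, where $s$ runs through the positive rationals. For each pair $a,c$ we obtain

$$p_a(z)\le\Big(1+\frac{\|a-c\|}{\operatorname{dist}(c,\mathbb R^k\setminus U_z)}\Big)^{r}p_c(z)\quad\text{for a.e. }z\in Z_a\cap Z_c. \tag{11}$$

Outside one Borel null set of labels, (10) and (11) hold for all rational $a,b,c,t$. For such $z$, (11) shows that $a\mapsto\log p_a(z)$ extends from the rational points of $U_z$ to a locally Lipschitz function on $U_z$. We thus obtain a positive continuous function $p(z,\cdot)$ on $U_z$, and it satisfies (2) by (10). For the exceptional labels put $p=1$. The function $p$ is jointly Borel.

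For an arbitrary fixed $a$, apply (11) in both directions between $a$ and the rational points. It follows that $p(z,a)=p_a(z)$ for almost every $z\in Z_a$. By Fubini's theorem, the integral of a Borel function $\varphi\ge0$ over the relative interiors of our leaves equals

$$\int_{\mathbb R^k}\int_{Z_a}\varphi(a,\Phi_a(z))\,d\nu_a(z)\,da=\int_Z\int_{U_z}\varphi(a,\Phi_a(z))\,p(z,a)\,da\,dz.$$

On each leaf $da$ is a constant multiple of $\mathcal H^k$, and the constant is Borel in $z$. Absorbing it into $p$ gives (4). □

The next example shows that, for even $r$, there is no $t$ for which the right side of (2) can be multiplied by a constant greater than $1$.

**Example 4.2** Let $r=2d$ and identify $\mathbb R^{r+1}$ with $\mathbb R\times\mathbb C^d$. Given $\tau\in(0,1)$, choose $\kappa\in(0,1)$ with $\tau^2<(1-\kappa)/(1+\kappa)$. Put $b=\sqrt{1+\kappa}$ and $h(q)=\sqrt{1-\kappa\|q\|^2}$. For $|s|\le\tau$ and $\|q\|\le1$ define

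$$u\big(s,(s+i)q\big)=\big(s\,h(q),\,(bs+i/b)\,q\big).$$

For the points with parameters $(s,q)$ and $(s',q')$, expansion gives

$$\rho=\frac{\kappa}{1+\kappa}\|q-q'\|^2-ss'\Big((h(q)-h(q'))^2+\kappa\|q-q'\|^2\Big).$$

Since $\|\nabla h\|\le\kappa/\sqrt{1-\kappa}$, the large bracket is at most $\frac{\kappa}{1-\kappa}\|q-q'\|^2$. So $\rho\ge0$, with equality exactly when $q=q'$.

Extend $u$ to a nonexpansive map on $\mathbb R^{r+1}$. For $\|q\|<1$, the segment on which $q$ is constant lies in a one-dimensional leaf. Lebesgue measure is $(1+s^2)^d\,ds\,dq$, so on almost every such segment $p^{2/r}$ is proportional to $1+s^2$. As $x,y$ approach the two ends of the segment, the ratio of the two sides of (2) tends to

$$\frac{1+(2t-1)^2\tau^2}{\big((1-t)^2+t^2\big)(1+\tau^2)}.$$

This tends to $1$ as $\tau\uparrow1$.

For the leaves that come from a resolvent, the densities are much more rigid.

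**Proposition 4.3** *Let $u=I-J$, where $J$ is the resolvent of a maximal monotone bifunction on a subset of $\mathbb R^n$. Then on $\nu$-almost every leaf, the density of Theorem 4.1 is a polynomial of degree at most the codimension of the leaf.*

*Proof* The cases $k=0$ and $k=n$ are clear. For the others we keep the notation of the previous proof. Let $j_a(w)\in\mathbb R^r$ consist of the last $r$ coordinates of $J(a,w)$. By (3),

$$\langle j_a(w)-j_a(w'),w-w'\rangle\ge\|J(a,w)-J(a,w')\|^2\ge\|j_a(w)-j_a(w')\|^2. \tag{12}$$

So $P_a=j_a^{-1}$ is maximal monotone, and strongly monotone with constant $1$.

Put $q=j_{a_*}$. As $J$ is constant on leaves, $j_a(\Phi_a(z))=q(z)$ for $z\in Z_a$. If also $j_a(w)=q(z)$, the first inequality in (12) places $(a,w)$ in the leaf with label $z$. Thus

$$P_a(q(z))=\{\Phi_a(z)\},\qquad z\in Z_a.$$

Consequently $q(z)\in\operatorname{int}D(P_a)$, and $P_a$ is locally bounded there. Let $B\subseteq Z_a$ be compact. Since the graph of $P_a$ is closed, $\Phi_a$ is continuous on $B$, and

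$$\omega_a(\delta):=\sup\{\|w-\Phi_a(z)\|:z\in B,\ \|j_a(w)-q(z)\|\le\delta\}\longrightarrow0\quad\text{as }\delta\downarrow0. \tag{13}$$

Let $\Delta\subseteq\mathbb R^k$ be a $k$-simplex with rational vertices $a_0,\dots,a_k$, and let $B$ be a compact subset of $Z_\Delta=\bigcap_iZ_{a_i}$. Put $K=q(B)$ and $\omega=\max_i\omega_{a_i}$.

Let $P_i^\varepsilon$ be the convolution of the least-norm selection of $P_{a_i}$ with a smooth probability density supported in the ball of radius $\varepsilon$. For small $\varepsilon$, these maps are smooth and strongly monotone with constant $1$ on a fixed neighborhood of $K$. For $a\in\Delta$ with barycentric coordinates $\lambda_i(a)$, the same holds for

$$G_a=\sum_i\lambda_i(a)P_i^\varepsilon.$$

In particular $G_a$ is injective and has positive Jacobian.

Set $\delta=\varepsilon+\omega(\varepsilon)$. For $z\in B$ we have $\Phi_a(z)=\sum_i\lambda_i(a)\Phi_{a_i}(z)$, so $\|G_a(q(z))-\Phi_a(z)\|\le\omega(\varepsilon)$. On the sphere $\|y-q(z)\|=\delta$ this gives

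$$\langle G_a(y)-\Phi_a(z),y-q(z)\rangle\ge\delta^2-\omega(\varepsilon)\delta>0.$$

By Brouwer's theorem, $G_a$ takes the value $\Phi_a(z)$ inside this sphere. Together with (13), this shows that

$$\Phi_a(B)\subseteq G_a(K_\delta)\subseteq\big(\Phi_a(B)\big)_{\omega(\delta+\varepsilon)}.$$

Since $\Phi_a(B)$ is compact,

$$\int_Bp(z,a)\,dz=|\Phi_a(B)|=\lim_{\varepsilon\downarrow0}\int_{K_\delta}\det\Big(\sum_i\lambda_i(a)DP_i^\varepsilon(y)\Big)\,dy.$$

Each integral on the right is a polynomial in $a$ of degree at most $r$. Hence so is their pointwise limit on $\Delta$.

Choose points $b_l\in\Delta$ and polynomials $\ell_l$ of degree at most $r$ such that $f=\sum_lf(b_l)\ell_l$ for every polynomial $f$ of degree at most $r$. For each $a\in\Delta$, the function

$$p(\cdot,a)-\sum_l\ell_l(a)\,p(\cdot,b_l)$$

has zero integral over every compact subset of $Z_\Delta$, so it vanishes almost everywhere on $Z_\Delta$. Using rational $a$ and continuity, we see that $p(z,\cdot)$ is a polynomial of degree at most $r$ on $\Delta$ for almost every $z\in Z_\Delta$. There are countably many rational simplices, and the interiors of those contained in $U_z$ cover the connected set $U_z$. The proposition follows. □

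We do not know whether Proposition 4.3 holds for every nonexpansive map. We now pass from the leaves $x+A^F(x)$ to the values themselves.

**Theorem 4.4** *Let $F$ be a maximal monotone bifunction on a subset of $\mathbb R^n$. Put $k(x)=\dim A^F(x)$, and let $R(A^F)$ be the range of $A^F$. There are a $\sigma$-finite measure $\nu$ on $D(A^F)$ and conditional densities $p_x$ such that*

$$\int_{R(A^F)}\varphi(v)\,dv=\int_{D(A^F)}\int_{A^F(x)}\varphi\,p_x\,d\mathcal H^{k(x)}\,d\nu(x)$$

*for every Borel function $\varphi\ge0$. For $\nu$-almost every $x$, the density $p_x$ agrees $\mathcal H^{k(x)}$-almost everywhere with a polynomial of degree at most $r=n-k(x)$. This polynomial is positive on $\operatorname{ri}A^F(x)$, and satisfies (2) there if $r\ge1$.*

*Proof* For a convex set $L$ of codimension $r$, let $\mathcal P(L)$ be the set of polynomials of degree at most $r$ on its affine hull that are nonnegative on $\operatorname{ri}L$ and, if $r\ge1$, satisfy (2) there. This is a closed cone. By (2), its nonzero members are positive on $\operatorname{ri}L$.

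Let $p$ and $\nu$ be given by Theorem 4.1 for $u=I-J$. For $0\le\varepsilon\le1$ set

$$T_\varepsilon=I-(1-\varepsilon)J,\qquad d_\varepsilon=|\det(I-(1-\varepsilon)DJ)|.$$

The map $T_\varepsilon$ translates the leaf $x+A^F(x)$ onto $\varepsilon x+A^F(x)$.

Let $\varepsilon>0$. The translated sets are the fibres of the resolvent $J_\varepsilon$ of the maximal monotone operator $y\mapsto A^F(y/\varepsilon)$, so Theorem 4.1 and Proposition 4.3 apply to them. The map $T_\varepsilon$ is a bi-Lipschitz bijection, with inverse $I+(\varepsilon^{-1}-1)J_\varepsilon$. By the area formula, the translates of $p\,d_\varepsilon$ are conditional densities for these fibres. By uniqueness, on $\nu$-almost every leaf $L$ the function $p\,d_\varepsilon$ agrees almost everywhere with a member of $\mathcal P(L)$.

By (4), $J$ is differentiable at almost every point of almost every leaf, and at such points $d_{1/j}\to d_0$. Polynomials of bounded degree that converge on a set of positive measure converge coefficientwise. Hence $p\,d_0$ also agrees almost everywhere with a member of $\mathcal P(L)$, for $\nu$-almost every $L$.

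The fibres $T_0^{-1}(v)=v+(A^F)^{-1}(v)$ are convex. By the area formula almost all of them are at most countable, so they are singletons for almost every $v\in R(A^F)$. Therefore

$$\int_{R(A^F)}\varphi(v)\,dv=\int_{\mathbb R^n}\varphi(T_0y)\,d_0(y)\,dy.$$

Expand the right side by (4), index each leaf by its image $x$ under $J$, and put $p_x(v)=(p\,d_0)(x+v)$. Finally, restrict $\nu$ to those $x$ for which $p_x$ is not almost everywhere zero. □

The solution sets of (1) are the values of the maximal monotone operator $(A^F)^{-1}$. So their relative boundaries also form a null set, and they also carry polynomial conditional densities.

## 5 Cyclically monotone bifunctions

A bifunction is cyclically monotone [2] if $\sum_{i=1}^NF(x_i,x_{i+1})\le0$ for every cycle $x_1,\dots,x_N,x_{N+1}=x_1$ in $C$. For such bifunctions, (2) improves to the usual Brunn–Minkowski inequality.

**Theorem 5.1** *Let $F$ be a maximal monotone and cyclically monotone bifunction on a subset of $\mathbb R^n$. Then for $\nu$-almost every $x$ with $r=n-k(x)\ge1$, the polynomial $p_x$ of Theorem 4.4 has $p_x^{1/r}$ concave on $A^F(x)$. In particular, the conditional measures are log-concave.*

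*Proof* By (1), $A^F$ is cyclically monotone, and so are the operators $A^F(\cdot/\varepsilon)$. Concavity passes to the limit in the proof of Theorem 4.4. It is therefore enough to prove it for the densities $p(z,\cdot)$ of Proposition 4.3, whose notation we keep.

Write $A^F=\partial f$. Then $J$ is the gradient of the conjugate of $f+\frac12\|\cdot\|^2$, so each $j_a$ is the gradient of a convex function.

We use Brenier's theorem together with its stability [17, Theorem 9.4 and Corollary 5.23]. Let $\mu$ be a finite, absolutely continuous measure with compact support, and let $\theta$ be a measure of the same mass on a fixed compact set. Then there is a $\mu$-almost everywhere unique gradient of a convex function that sends $\mu$ to $\theta$. These maps converge in $\mu$-measure when the measures $\theta$ converge weakly.

Let $c=(1-t)a+tb$, and let $B\subseteq Z_a\cap Z_b$ be a compact set of positive measure on which $p_a\ge\alpha>0$ and $p_b\ge\beta>0$. Let $\mu,\mu',\theta$ be the images of Lebesgue measure on $B$ under $\Phi_a,\Phi_b,q$. Then $\alpha\mu$ and $\beta\mu'$ are dominated by Lebesgue measure. The maps $j_a$ and $j_b$ are the Brenier maps from $\mu$ and $\mu'$ to $\theta$.

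Choose finitely supported measures $\theta_N$ on $q(B)$, of mass $|B|$, converging weakly to $\theta$. Let $S_N,S_N'$ be the Brenier maps from $\mu,\mu'$ to $\theta_N$. Fix $\delta>0$, and for each atom $y$ of $\theta_N$ set

$$\begin{aligned}E(y)&=\{w:S_N(w)=y,\ \|j_a(w)-y\|\le\delta\},\\ E'(y)&=\{w:S_N'(w)=y,\ \|j_b(w)-y\|\le\delta\}.\end{aligned}$$

Let $e(y)=\min\{\mu(E(y)),\mu'(E'(y))\}$. Since

$$\mu(E(y))+\mu'(E'(y))-\theta_N(\{y\})\le e(y)\le\theta_N(\{y\}),$$

stability gives $\sum_ye(y)\to|B|$ as $N\to\infty$.

Consider the sets $(1-t)E(y)+tE'(y)$. By monotonicity of $S_N$ and $S_N'$, those belonging to distinct atoms $y,y'$ are separated by a hyperplane orthogonal to $y-y'$. So they overlap only in null sets. By (13), they all lie within distance $\omega(\delta)=\max\{\omega_a(\delta),\omega_b(\delta)\}$ of $\Phi_c(B)$. The Brunn–Minkowski inequality gives

$$\big|(\Phi_c(B))_{\omega(\delta)}\big|\ge\big((1-t)\alpha^{1/r}+t\beta^{1/r}\big)^r\sum_ye(y).$$

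Letting $N\to\infty$ and then $\delta\downarrow0$, we obtain

$$\int_Bp_c\,dz\ge\big((1-t)\alpha^{1/r}+t\beta^{1/r}\big)^r|B|.$$

Since $B,\alpha,\beta$ are arbitrary, $p_c^{1/r}\ge(1-t)p_a^{1/r}+tp_b^{1/r}$ almost everywhere on $Z_a\cap Z_b$. Rational $a,b,t$ and the continuity of $p(z,\cdot)$ complete the proof. □

Cyclic monotonicity cannot be dropped, even for a bilinear bifunction on a ball.

**Example 5.2** Let $C$ be the closed unit ball of $\mathbb R^3$, let $\|e\|=2$, and set $F(x,y)=\langle e\times x,y\rangle$. This bifunction is maximal monotone by [2, Proposition 3.1]. For $\|x\|=1$,

$$A^F(x)=\{sx+e\times x:s\ge0\}.$$

The map $(s,x)\mapsto sx+e\times x$ is injective for $s>0$ and $\|x\|=1$. Indeed, if $(s,x)$ and $(s',x')$ have the same image, pairing with $x-x'$ gives $(s+s')(1-\langle x,x'\rangle)=0$. In an orthonormal frame beginning with $x$, the Jacobian of this map is seen to be

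$$s^2+\langle e,x\rangle^2.$$

This is therefore the conditional density on the ray $A^F(x)$. Its degree equals the codimension, and it is strictly log-convex for $0<s<|\langle e,x\rangle|$.

The leaf $x+A^F(x)$ of $I-J$ is the part $s\ge1$ of the same ray. So log-concavity also fails on the leaves with $|\langle e,x\rangle|>1$, whose union has positive measure.

This disproves Klartag's conjecture for $n=m=3$. The last example shows that a two-dimensional target is already enough.

**Example 5.3** Write the points of $\mathbb R\times\mathbb C$ as $(s,(s+i)q)$ with $q=Re^{i\phi}$, and put $N=\sqrt{1+R^2}$. Near a point where $s=0$ and $R=1/2$, define

$$u=e^{i\phi}(g+ih),\qquad g=sN,\quad h=R^2/N.$$

Then

$$du=e^{i\phi}\big((dg-h\,d\phi)+i\eta\big),\qquad \eta=dh+g\,d\phi.$$

Let $e=(1,q)/N$ be the unit direction of the lines on which $q$ is constant. The form $\langle e,\cdot\rangle$ equals

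$$\frac{N^2\,ds+sR\,dR-R^2\,d\phi}{N}=dg-h\,d\phi.$$

Also $\eta(e)=0$, and at the chosen point $\|\eta\|=R(2+R^2)/N^3<1$. Hence, on a small ball,

$$\|du(\xi)\|^2=\langle e,\xi\rangle^2+\eta(\xi)^2\le\|\xi\|^2,$$

with equality only for $\xi$ parallel to $e$.

So $u$ is nonexpansive on the ball, and it preserves the distance between two of its points exactly when they have the same $q$. Extend $u$ to a nonexpansive map $\mathbb R^3\to\mathbb R^2$. The leaves that meet the open ball are one-dimensional. Inside the ball their conditional densities are proportional to $1+s^2$, which is strictly log-convex for $|s|<1$.

Composing $u$ with an orthogonal projection $\mathbb R^n\to\mathbb R^3$ and an isometric embedding $\mathbb R^2\to\mathbb R^m$ gives the same failure for all $n\ge3$ and $m\ge2$.
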